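# On the Optimal Speed of Quantized Serverless Learning: A Percolation Law That Linear-Span Methods Cannot Attain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers that quantize independently make errors that partly cancel. We ask how much this is worth on a given Gossip network, and whether the usual algorithms can obtain the gain. For unbiased quantizers of relative variance $\omega$, we determine the optimal number of rounds for high-dimensional, heterogeneous, non-convex learning on every connected graph, up to logarithmic factors. The graph and the quantizers enter only through a diameter in first-passage percolation. Pairwise independence of the quantizers suffices. We then prove that linear-span methods cannot attain this rate. This class includes difference compression, error feedback, gradient tracking and accelerated gossip, with arbitrary adaptive coefficients. On explicit undirected graphs with at most $\omega^4$ workers, quantization slows the optimal method by only logarithmic factors, but slows every linear-span method by $\Omega(\omega^{1/19})$.

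**Keywords:** Distributed Machine Learning · Non-convex Optimization · Quantization · First-Passage Percolation

## 1 Introduction

A cluster of $M$ workers trains a common model by solving

$$\min_{x\in\mathbb R^d}F(x)=\frac1M\sum_{m=1}^MF_m(x),\tag{1}$$

where worker $m$ can sample gradients of $F_m$ only. Without a server, the workers communicate by All-Reduce (AR) or by Gossip over a graph.

Wu et al. [24] add local steps and quantization to both paradigms, and the quantizer behaves very differently in their two analyses. Let $\omega$ be its relative variance. In AR the errors of different workers are uncorrelated, so averaging divides their variance by $M$. In Gossip the errors travel and accumulate. The convergence theorem then requires $4\omega\|I-W\|^2<(1-\rho)^2$, where $W$ is the mixing matrix and $1-\rho$ its spectral gap. Accelerated compressed gossip [25] avoids this restriction, but pays a factor $1+\omega$ in rounds.

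This contrast raises two questions. How much of the cancellation survives on a given graph? Can algorithms of the usual form, which combine gradients and messages linearly, obtain all of it? Our contributions answer both.

- **The optimal rate on every graph.** Give each worker an independent geometric delay of mean $1+\omega$, and let $\tau$ be the largest expected shortest-path time between two workers. For an $L$-smooth objective, the optimal number of rounds is
$$\tilde\Theta\Big(\tau\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2L\Delta}{MK\epsilon^4}\Big).$$
Here $K$ is the number of local steps, $\sigma^2$ the gradient variance and $\Delta$ the initial gap. The upper bound uses a lemma showing that the second moment method captures this passage time on every graph, up to $O(\log^3(2\tau))$.
- **Linear-span methods are polynomially suboptimal.** We construct undirected graphs on which the optimal rate equals the unquantized rate up to logarithms, while every linear-span method loses a factor $\Omega(\omega^{1/19})$. No choice of weights, momentum, error feedback or local steps avoids the loss.

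The optimal method is information-theoretic. It needs a large dimension and uses exponential local computation.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the optimal rate, and Section 5 the separation. Section 6 works out examples and Section 7 concludes. Proofs are in Appendix A.

## 2 Related Work

**Compressed gossip.** The Gossip algorithm of [24] combines QSGD [1], local steps and difference compression [20]. Choco-Gossip [13] and its successors, such as [12], allow arbitrary compression. The best general consensus bound we know is $\tilde O((1+\omega)/\sqrt{1-\rho})$ rounds [25]. It yields online regret bounds matching the lower bounds of [26], in which the adversary also chooses the graph.

**Lower bounds.** Huang et al. [11] and He et al. [10] study a server with compressed uploads. The latter show that independence helps, and give nearly tight convex rates within the linear-span class. Results for individual graphs are known with fixed latencies [22] and fixed bandwidths [21], for zero-respecting methods. Our hard objective is a variant of those in [6,2], split between workers as in [3,14]. The idea of a compressor that randomly withholds progress comes from [11,10].

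**Linear and nonlinear methods.** Leaving the span class saves a logarithmic factor in finite-sum optimization [9]. In decentralized control, Witsenhausen [23] showed that linear policies can be suboptimal. We know of no earlier polynomial separation for minimax rates over unbiased quantizers. Our graph uses the incidence structure of points, lines and affine maps familiar from low-degree testing [19].

**Percolation and aggregation.** The second moment method is sharp up to a constant for percolation on trees [15]. Our Lemma 1 combines a many-vertex version of the resistance argument of [16] with unpredictable paths [5,8]. Sums can be approximated by rumor spreading, at a cost polynomial in the inverse accuracy [18]. Our exact summation adapts the cancellation rule of Misra and Gries [17].

## 3 Preliminary

### 3.1 Quantized Serverless Learning

The $M\ge2$ workers are the vertices of a connected undirected graph. In each round, worker $m$ does the following.

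- **Step 1:** It makes up to $K$ adaptive calls to its gradient oracle.
- **Step 2:** It chooses one vector $v\in\mathbb R^d$.
- **Step 3:** It broadcasts $Q_m(v)$, which it and all its neighbours observe.

Nothing else is communicated. The workers share random bits and know the graph, the parameters and the law of each $Q_m$. Local computation is unrestricted.

**Assumption 1 (Objective).** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$. Each oracle call uses fresh randomness and returns an unbiased estimate of $\nabla F_m$ with variance at most $\sigma^2$. For all $x$, $\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\kappa^2$.

**Assumption 2 (Quantizers).** For all $v$,
$$\mathbb EQ_m(v)=v,\qquad \mathbb E\|Q_m(v)-v\|^2\le\omega\|v\|^2.$$
The quantizers draw fresh random seeds in each round, and the seeds of different workers are pairwise independent.

A method *succeeds* if its output satisfies $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$. In our upper bound every worker holds $\hat x$. In our lower bounds $\hat x$ may be formed from the final states of all workers.

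### 3.2 Passage Times

Put $k=1+\omega$. Let $X_m\in\{1,2,\dots\}$ be independent geometric variables of mean $k$. Define

$$T(u,v)=\min_{u=m_0,\dots,m_l=v}\ \sum_{i<l}X_{m_i},\qquad \tau=\max_{u,v}\mathbb E\,T(u,v),$$

where the minimum is over paths. For disjoint sets of workers, let $\tau(A,B)=\mathbb E\min_{u\in A,v\in B}T(u,v)$. If $D$ is the diameter, then $\max(D,k)\le\tau\le kD$.

By memorylessness, $T(u,v)$ has the law of the time a message needs to flood from $u$ to $v$ when broadcasts succeed independently with probability $1/k$.

A *slot* is a pair (worker, round). A *route* from $u$ to $v$ is a sequence of slots $(m_0,t_0),\dots,(m_{l-1},t_{l-1})$ along a path from $u$ to $v$, with strictly increasing rounds.

**Lemma 1.** Let $0<p\le1/k$. There is an $H=O\big(\frac{\tau}{kp}\log^3(2\tau)\big)$ such that every pair $u\ne v$ has a distribution $\mu_{uv}$ on routes within rounds $1,\dots,H$ with

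$$\mathbb E_{R,R'\sim\mu_{uv}}\;p^{-|R\cap R'|}\le2,\tag{2}$$

where $R$ and $R'$ are independent.

Suppose slot $(m,t)$ is *open* with probability $p$, and let $I_{m,t}$ be its indicator. Assume the rounds are independent and the slots within a round are pairwise independent. Then

$$Z=\sum_R\mu_{uv}(R)\prod_{(m,t)\in R}\frac{I_{m,t}}p\quad\text{satisfies}\quad \mathbb EZ=1,\quad\mathbb EZ^2\le2.\tag{3}$$

Hence $\Pr(Z>0)\ge1/2$. Flooding for $jH$ rounds therefore carries a message from $u$ to $v$ with probability at least $1-2^{-j}$.

### 3.3 Notation

- $C$ and $c$ are large and small positive absolute constants, which may change between occurrences.
- $\|\cdot\|$ is the Euclidean or operator norm, and $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$.
- Tildes hide polylogarithmic factors in $M,K,d,k$ and $(L\Delta+\sigma^2+\kappa^2)/\epsilon^2$.

We use the following cap bound [4, Lemma 2.2]. For a uniform unit vector $e\in\mathbb R^d$, a fixed unit vector $v$ and $t\ge0$,

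$$\Pr(\langle e,v\rangle\ge t)\le \exp(-dt^2/2).\tag{4}$$

## 4 All-Reduce at the Speed of Percolation

We first turn an arbitrary quantizer into a collection of erasure channels. Let $2^J$ be the least power of two that is at least $k$, and put

$$b=\lfloor d/2^{J+3}\rfloor,\qquad p=\frac1{2k(J+1)}.$$

**Lemma 2.** Under Assumption 2, a worker can offer $2^J$ blocks of $b$ bits in each round. Each block reaches all its neighbours or none, and the sender knows which. For a fixed block index, the delivery indicators $I_{m,t}$ have mean $p$, are pairwise independent within a round, and are jointly independent of the past. The emulation fails with probability at most $e^{-b}$ per broadcast.

The emulation feeds only unit vectors to the quantizer, so it hides no information in norms.

Flooding cannot compute a sum, because a block carries one partial sum and each input must be counted exactly once. We therefore keep a list of *packets*. Each has a holder and a payload, and the payloads add up to the part of the sum that worker 1, the root, still lacks. A phase has three parts.

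- **(Bid):** Packets compete for slots, with weights given by Lemma 1.
- **(Announce):** All workers learn which slots were open.
- **(Merge):** Packets that met at a worker are paired and added there.

**Algorithm 1: One merging phase for one block index**

1. Set $w(a,R)\leftarrow\mu_{\mathrm{holder}(a),1}(R)$ for each packet $a$ and route $R$. Set $y(a,a')\leftarrow0$ for each unordered pair.
2. For $t=1,\dots,H$, every worker $m$ performs these steps.
   1. Compute $\mathrm{bid}(a)=\sum_{R\ni(m,t)}w(a,R)$.
   2. While two bids are positive, take the first such pair $a,a'$ in a fixed order. Subtract the smaller bid from both and add it to $y(a,a')$.
   3. Rescale the weights $w(a,R)$, $R\ni(m,t)$, to sum to the remaining bid of $a$.
   4. Send the payload whose bid is still positive, if any, and the table of slots known to be open.
   5. Multiply the weights of routes through $(m,t)$ by $I_{m,t}/p$.
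3. Flood the tables to all workers.
4. The root absorbs every packet with positive final weight.
5. Among the other packets, choose by a fixed rule a maximal matching of pairs with $y(a,a')>0$. Replace each pair by its sum, held by a worker where their bids cancelled.

A packet can be obstructed only by meeting another packet, and that meeting allows a merge. This gives the following result.

**Theorem 1.** Under Assumption 2, let each worker hold a vector in $(\mathbb Z/2^\beta\mathbb Z)^d$. Let $\eta\in(0,1)$ and $\Lambda=\ln(2M\tau\beta/\eta)$. If $d\ge Ck(M\tau\Lambda^4+\beta)$, all workers can learn the exact sum in $O(\beta\tau\Lambda^6)$ rounds, with probability at least $1-\eta$.

Minibatch SGD with this All-Reduce is optimal up to logarithmic factors.

**Theorem 2.** Let $L\Delta\ge C\epsilon^2$, and let $d$ exceed $kM\tau+L\Delta/\epsilon^2$ by a sufficiently large polylogarithmic factor.

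(i) Under Assumptions 1 and 2, there is a method that succeeds within
$$\tilde O\Big(\tau\frac{L\Delta}{\epsilon^2}\Big)+O\Big(\frac{\sigma^2L\Delta}{MK\epsilon^4}\Big)\ \text{rounds}.$$

(ii) Let $A,B$ be disjoint sets of at least $\alpha M$ workers each, and let $\kappa^2\ge CL\Delta/\alpha$. There are independent quantizers satisfying Assumption 2 for which any method that succeeds on all instances needs
$$c\Big(\tau(A,B)+\frac{\sigma^2}{MK\epsilon^2}\Big)\frac{L\Delta}{\epsilon^2}\ \text{rounds}.$$
This holds even if every $F_m$ is required to be $(L/\alpha)$-smooth.

Choosing $A$ and $B$ to be single workers attaining $\tau$ gives the rate.

**Corollary 1.** In the setting of Theorem 2, let $\kappa^2\ge CML\Delta$. On every connected graph, the optimal worst-case number of rounds is
$$\tilde\Theta\Big(\tau\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2L\Delta}{MK\epsilon^4}\Big).$$

**Linear speedup.** Up to logarithms, the statistical term dominates exactly when $\sigma^2/\epsilon^2\ge MK\tau$. No relation between $\omega$ and the spectral gap is needed.

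**Local smoothness.** Wu et al. assume that each $F_m$ is $L$-smooth. Part (i) applies under that assumption. Part (ii), used with $\alpha L$ in place of $L$, matches it whenever two sets of linear size have $\tau(A,B)=\Omega(\tau)$.

## 5 Extension: The Limit of Linear-Span Methods

In a *linear-span method*, each worker maintains a subspace, initially $\{0\}$. Its queries and its inputs to the quantizer must lie in this subspace. The subspace grows by the gradients the worker obtains and by the quantized vectors it sends or hears. The output lies in the sum of all the subspaces. Coefficients may depend on the history in any way. Started at zero, the algorithms of [24,20,13,12,25] have this form.

**The graph $G_\omega$.** Let $\omega$ be a large integer. Choose a prime $q\in[\frac12k^{3/19},k^{3/19}]$. A *cell* has three kinds of workers.

- **(Entries):** There is one for each pair $(x,x')\in\mathbb F_q^2\times\mathbb F_q^2$.
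- **(Middles):** There are $k$ for each affine map $f:\mathbb F_q^2\to\mathbb F_q^2$. Each is adjacent to all entries $(x,f(x))$.
- **(Exits):** There is one for each line $\ell\subset\mathbb F_q^2$ and affine map $g:\ell\to\mathbb F_q^2$. It is adjacent to the middles with $f|_\ell=g$.

A cell thus has $q^4$ entries, $kq^6$ middles and $(q^2+q)q^4\le2q^6$ exits.

A *stage* consists of $\lceil k^2/q^{10}\rceil$ disjoint cells. The graph has stages $1,\dots,3k$, ordered from left to right, and hubs $V_0,\dots,V_{3k}$ of $k$ workers each. Every entry of stage $j$ is adjacent to all of $V_{j-1}$, and every exit to all of $V_j$.

**The quantizer.** We use $Q(v)=kPv$, where $P$ projects onto an independent uniform subspace of dimension $d/k$. This is random sparsification in a random basis. It is unbiased and has variance exactly $\omega\|v\|^2$.

**Theorem 3.** The graph $G_\omega$ has at most $\omega^4$ workers, and both its diameter and $\tau$ are $\Theta(\omega)$.

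Let $C\le L\Delta/\epsilon^2\le2^\omega$, and let $d\ge(\omega L\Delta/\epsilon^2)^C$ be a multiple of $k$. There is an instance satisfying Assumption 1, with $\sigma=0$, $\kappa^2\le CL\Delta$ and every $F_m$ $L$-smooth, on which the following holds. For any $K$, every linear-span method that runs for at most
$$c\,\omega^{20/19}\,\frac{L\Delta}{\epsilon^2}$$
rounds has $\|\nabla F(\hat x)\|>\epsilon$ with probability at least $0.9$.

**Corollary 2.** On $G_\omega$, take $\sigma=0$, $\kappa^2=CL\Delta$ and $L$-smooth local objectives. Let $L\Delta/\epsilon^2$ and $d$ be as in Theorem 3 and polynomial in $\omega$. The optimal number of rounds is $\tilde\Theta(\omega L\Delta/\epsilon^2)$, with or without quantization. With quantization, linear-span methods need $\Omega(\omega^{20/19}L\Delta/\epsilon^2)$ in the worst case.

The first claim is Theorem 2 with $A$ and $B$ the first and last $k$ stages.

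**Why linear combinations fail.** An exit hears from $q^2$ affine maps. Their sets of entries share the $q$ entries above $\ell$ and are otherwise disjoint. A worker that decodes can ignore duplicates, but a linear sum counts the shared noise $q^2$ times. A middle worker cannot leave out the shared entries, because it serves an exit for every line.

**Consequence for lower bounds.** The span assumption changes the minimax rate by a polynomial factor. It cannot be treated as a technical convenience in quantized serverless learning.

## 6 Examples

**Complete graph.** Here $\tau=1+\omega$.

**Ring with $r$ neighbours on each side.** For large $M$ and $1\le r\le\sqrt M$,
$$\tau=\Theta\Big(\frac Mr\Big(1+\frac\omega r\Big)\Big).$$

For the upper bound, split an arc into groups of $\lceil r/2\rceil$ consecutive workers and use the fastest worker of each. Its expected delay is at most $1+2k/r$. The initial delay $k$ is absorbed because $r^2\le M$.

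For the lower bound, let $A,B$ be opposite quarter arcs, at hop distance $D'=\Theta(M/r)$. A path leaving $A$ for the last time has at most $(2r)^{D'}$ choices for its first $D'$ senders. Each choice has total delay at most $t$ with probability at most $(et/(kD'))^{D'}$. A union bound gives $\tau(A,B)\ge cD'(1+k/r)$. The rate of Corollary 1 is therefore tight here under local smoothness too.

On this graph $1-\rho=O(r^2/M^2)$. When $r=\omega=\sqrt M$, the spectral bound $(1+\omega)/\sqrt{1-\rho}$ is at least of order $M$, whereas $\tau=\Theta(\sqrt M)$.

## 7 Conclusion

First-passage percolation measures how much independent quantization helps on a given network, and linear-span methods can miss that gain by a polynomial factor. We have not found the largest possible exponent in the separation, or a computationally efficient optimal method. Under local smoothness, the optimal rate also remains undetermined here for graphs without two large distant sets.

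## References

1. Alistarh, D., Grubic, D., Li, J., Tomioka, R., Vojnovic, M.: QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS (2017)
2. Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Math. Program. 199 (2023)
3. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. NeurIPS (2015)
4. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry (1997)
5. Benjamini, I., Pemantle, R., Peres, Y.: Unpredictable paths and percolation. Ann. Probab. 26 (1998)
6. Carmon, Y., Duchi, J., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184 (2020)
7. Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms 22 (2003)
8. Häggström, O., Mossel, E.: Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. Ann. Probab. 26 (1998)
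9. Hannah, R., Liu, Y., O'Connor, D., Yin, W.: Breaking the span assumption yields fast finite-sum minimization. NeurIPS (2018)
10. He, Y., Huang, X., Yuan, K.: Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297 (2023)
11. Huang, X., Chen, Y., Yin, W., Yuan, K.: Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS (2022)
12. Islamov, R., Gao, Y., Stich, S.: Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114 (2024)
13. Koloskova, A., Stich, S., Jaggi, M.: Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML (2019)
14. Lu, Y., De Sa, C.: Optimal complexity in decentralized training. ICML (2021)
15. Lyons, R.: Random walks, capacity and percolation on trees. Ann. Probab. 20 (1992)
16. Lyons, R., Pemantle, R., Peres, Y.: Resistance bounds for first-passage percolation and maximum flow. J. Combin. Theory A 86 (1999)
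17. Misra, J., Gries, D.: Finding repeated elements. Sci. Comput. Program. 2 (1982)
18. Mosk-Aoyama, D., Shah, D.: Fast distributed algorithms for computing separable functions. IEEE Trans. Inf. Theory 54 (2008)
19. Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC (1997)
20. Tang, H., Gan, S., Zhang, C., Zhang, T., Liu, J.: Communication compression for decentralized training. NeurIPS (2018)
21. Tyurin, A.: Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735 (2026)
22. Tyurin, A., Richtárik, P.: On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218 (2024)
23. Witsenhausen, H.: A counterexample in stochastic optimum control. SIAM J. Control 6 (1968)
24. Wu, F., He, S., Yang, Y., Wang, H., Qu, Z., Guo, S.: On the convergence of quantized parallel restarted SGD for serverless learning. Preprint (2020)
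25. Yang, S., Yang, W., Jiang, W., Wan, Y., Zhang, L.: Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334 (2026)
26. Yang, S., Yang, W., Jiang, W., Zhang, L.: Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds. arXiv:2601.04907 (2026)

## A Supplementary Materials: Proofs

### A.1 Proof of Lemma 1

Put $n=\lceil2\tau\rceil$, $\lambda=1+\ln n$ and $\chi=\lceil6\lambda^2/(kp)\rceil$. The event $T(u,v)\le n$ has probability at least $1/2$. Draw $X$ conditioned on it, and write $\mathbb E_*$ for this expectation.

Let $\gamma$ list the senders on an optimal path, with ties broken by a fixed rule. They are distinct. For $m\in\gamma$, let $s(m)\le n$ be the sum of the delays up to and including $m$.

Take independent $U_{h,i}$ uniform on $\{1,\dots,\chi2^h\}$, and define a random clock

$$\varphi(s)=\sum_{h=0}^{\lfloor\log_2n\rfloor}\ \sum_{i=1}^{\lfloor s/2^h\rfloor}U_{h,i}.$$

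It is strictly increasing, and $\varphi(n)\le H:=\chi n(1+\lfloor\log_2n\rfloor)$. Let $\mu_{uv}$ be the law of the route $\{(m,\varphi(s(m))):m\in\gamma\}$.

For $s'<s$, put $h=\lfloor\log_2(s-s')\rfloor$. The variable $U_{h,\lfloor s/2^h\rfloor}$ occurs in $\varphi(s)$ and in none of $\varphi(0),\dots,\varphi(s')$. Hence, for every $t$,

$$\Pr\big(\varphi(s)=t\mid\varphi(0),\dots,\varphi(s')\big)\le\frac2{\chi(s-s')}.\tag{5}$$

For $m\in S\subseteq\gamma$, let $g_S(m)=s(m)-s(m^-)$. Here $m^-$ is the preceding element of $S$, and $s(m^-)=0$ if there is none. Let $\pi_S$ be the probability that $R$ and $R'$ share a slot at every worker of $S$.

Condition on the two delay vectors. By (5), this probability is at most $\prod_{m\in S}2/(\chi g_S(m))$, and also at most the corresponding product for $R'$. Taking the geometric mean and using independence gives

$$\pi_S\le\Big(\frac2\chi\Big)^{|S|}\Big(\mathbb E_*\Big[\mathbf 1_{S\subseteq\gamma}\prod_{m\in S}g_S(m)^{-1/2}\Big]\Big)^2.$$

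By Cauchy–Schwarz, the square is at most

$$\mathbb E_*\Big[\mathbf 1_{S\subseteq\gamma}\prod_{m\in S}\frac{X_m}{g_S(m)}\Big]\cdot\mathbb E_*\Big[\prod_{m\in S}\frac{\mathbf 1_{X_m\le n}}{X_m}\Big].$$

The second factor is at most $2(\lambda/k)^{|S|}$, since $\Pr(X_m=i)\le1/k$ for all $i$.

If $s'=0$ or $s'=s(m')$ for some $m'\in\gamma$, then

$$\sum_{m\in\gamma:\,s(m)>s'}\frac{X_m}{s(m)-s'}\le\sum_{i=1}^n\frac1i\le\lambda.$$

Summing over the elements of $S$ from last to first, the first factors for $|S|=j$ total at most $\lambda^j$. Therefore

$$\mathbb E\,p^{-|R\cap R'|}\le\sum_Sp^{-|S|}\pi_S\le1+2\sum_{j\ge1}\Big(\frac{2\lambda^2}{\chi kp}\Big)^j\le2.\qquad\square$$

### A.2 Proof of Lemma 2

Independently for each worker and round, use shared randomness to draw three objects:

- a uniform $j\in\{0,\dots,J\}$;
- a uniform set of $2^{J-j}$ block indices;
- an independent uniform unit codeword for each possible content of those blocks.

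The sender quantizes the codeword $e$ of the actual content, obtaining $y$. If $y\ne0$, a listener accepts any codeword whose cosine with $y$ is at least $2^{-(j+1)/2}$.

There are at most $\exp(d2^{-j}/8)$ wrong codewords, each independent of $y$. By (4), one is accepted with probability at most $\exp(-d2^{-j}/8)\le e^{-b}$. This is the failure event. In the ideal channel, wrong codewords are ignored.

Let $\Gamma$ be the square of the positive part of the cosine between $e$ and $y$, with $\Gamma=0$ if $y=0$. Assumption 2 gives

$$1=\mathbb E\langle y,e\rangle\le\sqrt{\mathbb E\|y\|^2\,\mathbb E\Gamma}\le\sqrt{k\,\mathbb E\Gamma}.$$

Also $\Gamma\le2^{-J-1}+\sum_{j=0}^J2^{-j}\mathbf 1\{\Gamma\ge2^{-j-1}\}$. A given block is therefore delivered with probability

$$p_m=\frac1{J+1}\sum_{j=0}^J2^{-j}\Pr(\Gamma\ge2^{-j-1})\ge p.$$

Keep a delivered block with probability $p/p_m$, using a shared coin.

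Whatever the past and the contents, the transmitted codewords are independent and uniform. Each indicator depends only on its worker's codeword, seed and fresh coins. This gives the stated independence. The sender observes $y$, so it knows the outcome. $\square$

### A.3 Proof of Theorem 1

**Lemma 3.** In Algorithm 1, each worker can compute its bids and knows every payload with a positive bid.

*Proof.* Tables are forwarded in full. Thus the table of $m$ consists of the open slots from which a chain of open slots has led to $m$. If it contains $(m',t')$, it determines the table that $m'$ had at the start of round $t'$.

Use induction on $t$, and let $R\ni(m,t)$. If this is the first slot of $R$, the weight has its initial value, which is positive only if $m$ holds the packet.

Otherwise, let $(m',t')$ be the previous slot. If it was closed, the weight is zero. If it was open, $m$ can repeat the computation of $m'$. A positive weight then means that $m'$ sent this packet's payload. $\square$

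The same argument shows that the root knows each payload with positive final weight.

**Lemma 4.** A phase that starts with $n$ packets ends with at most $15n/16$ in expectation.

*Proof.* Define
$$Y_a=\sum_{a'}y(a,a')+\sum_Rw(a,R).$$
Initially $Y_a=1$, and cancellation leaves it unchanged. In round $t$ it changes by $\sum_m(I_{m,t}/p-1)c_{m,t}$, where $c_{m,t}$ is the remaining bid of $a$. That bid is determined before the round. Hence $Y_a$ is a martingale, and pairwise independence gives

$$\operatorname{Var}Y_a=(1/p-1)\sum_{m,t}\mathbb Ec_{m,t}^2.$$

Without cancellation every bid would be at least as large, and the final value would be $Z$ from (3). So $\mathbb EY_a=1$ and $\mathbb EY_a^2\le2$.

Let $\mathcal S$ be the set of absorbed or matched packets. If $a\notin\mathcal S$, its final weight is zero, and maximality gives $Y_a=\sum_{a'\in\mathcal S}y(a,a')$. Consequently $\sum_aY_a\le2\sum_{a\in\mathcal S}Y_a$. By Cauchy–Schwarz,

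$$n\le2\sqrt{2n\,\mathbb E|\mathcal S|},$$

so $\mathbb E|\mathcal S|\ge n/8$. The number of packets falls by at least $|\mathcal S|/2$. $\square$

**Main Proof of Theorem 1.** Here $H=O(\tau\Lambda^4)$. The condition on $d$ gives $b\ge2MH+2\beta+C\Lambda$. Half of a block holds the table, and the other half holds at least $b/(4\beta)$ coordinates. Since $2^Jb\ge d/16$, at most $64\beta$ passes cover all coordinates, with the blocks running in parallel.

In each pass and block, start with one packet per non-root worker and run $C\Lambda$ phases. Every phase preserves the root's total plus the sum of the payloads. The root then floods its total. Allow $C\Lambda H$ rounds for each flood.

Compare this with an ideal execution in which all emulations and floods succeed. By Lemma 4, some packet survives with probability at most $M(15/16)^{C\Lambda}$. By (3), a flood fails with probability at most $M^22^{-C\Lambda}$. An emulation fails with probability at most $e^{-C\Lambda}$.

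A union bound makes the total failure probability at most $\eta$. The number of rounds is $O(\beta\Lambda^2H)=O(\beta\tau\Lambda^6)$. $\square$

### A.4 Proof of Theorem 2

**Proof of part (i).** Run $n=\lceil40L\Delta/\epsilon^2\rceil$ iterations from $x_0=0$. In iteration $i$, each worker averages $1+\lceil50\sigma^2/(M\epsilon^2)\rceil$ stochastic gradients at $x_i$. It rounds the result to the grid of spacing $\epsilon/(10\sqrt d)$. The workers compute the exact mean $g_i$ of these vectors by Theorem 1, and set $x_{i+1}=x_i-g_i/L$.

First suppose that summation never fails or overflows. Then $\mathbb E\|g_i-\nabla F(x_i)\|^2\le\epsilon^2/20$. Smoothness gives

$$F(x_{i+1})\le F(x_i)-\frac{\|\nabla F(x_i)\|^2}{2L}+\frac{\|g_i-\nabla F(x_i)\|^2}{2L}.$$

Summing yields $\frac1n\sum_{i<n}\mathbb E\|\nabla F(x_i)\|^2\le\epsilon^2/10$. A uniformly chosen iterate is thus $\epsilon$-stationary with probability at least $0.9$.

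The squared norms of all local averages have total expectation at most $nM(\sigma^2+\kappa^2+\epsilon^2)$. By Markov's inequality, $\beta=O(\log(dM(L\Delta+\sigma^2+\kappa^2)/\epsilon^2))$ bits prevent overflow with probability at least $0.9$. Taking $\eta=1/(10n)$ makes the total failure probability at most $0.3$. Each iteration takes $\tilde O(\tau)+O(\sigma^2/(MK\epsilon^2))$ rounds. $\square$

**The hard objective.** Fix smooth nondecreasing functions $\psi,\phi$ with bounded first and second derivatives. Require $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[1,\infty)$, $0\le\phi\le6$, and $\phi'\ge2$ on $[-1,1]$.

Let $\Pi$ be a smooth radial map that equals the identity on the ball of radius $r$ and has norm at most $2r$. Choose it 1-Lipschitz with an $O(1/r)$-Lipschitz Jacobian. For orthonormal $u_1,\dots,u_n$, put

$$z_0=1,\quad z_i=\langle u_i,\Pi(x)\rangle,\quad h_i(x)=\psi(z_{i-1})\phi(z_i),\quad\Phi(x)=\tfrac12\|x\|^2-\sum_{i=1}^nh_i(x).$$

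As a function of $z$, any subsum of the $h_i$ has bounded partial derivatives and a bounded tridiagonal Hessian. Its gradient in $x$ therefore has norm at most $C_1\sqrt n$, for an absolute constant $C_1$. With $r=C_1\sqrt n+1$, it is $O(1)$-smooth. Also $\Phi(0)-\inf\Phi\le6n$, and

$$\nabla h_i(x)\in\operatorname{span}(x,u_{i-1},u_i),\qquad\nabla h_i(x)=0\ \text{ if }z_{i-1}\le\tfrac12,\tag{6}$$

where $u_0=0$.

**Lemma 5.** If $z_n<1$, then $\|\nabla\Phi(x)\|\ge1$.

*Proof.* If $\|x\|\ge r$, then $\|\nabla\Phi(x)\|\ge r-C_1\sqrt n=1$. Otherwise, let $j$ be the first index with $z_j<1$. Then $\langle\nabla\Phi(x),u_j\rangle\le z_j-\phi'(z_j)\le-1$. $\square$

Set $L_0=L/C$, $n=\lfloor L_0\Delta/(24\epsilon^2)\rfloor$ and $F(x)=\frac{4\epsilon^2}{L_0}\Phi\big(\frac{L_0x}{2\epsilon}\big)$. Then $F$ is $L$-smooth with gap at most $\Delta$, and $\epsilon$-stationarity requires $z_n\ge1$. We describe two instances before this rescaling.

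- **Split instance.** Workers in $A$ *own* the odd terms, and workers in $B$ own the even terms. A worker in $A$ has objective $\frac12\|x\|^2-\frac M{|A|}\sum_{i\text{ odd}}h_i$, and likewise for $B$. All others have $\frac12\|x\|^2$. Gradients are exact. After rescaling, each $F_m$ is $(L/\alpha)$-smooth and the heterogeneity is at most $C\epsilon^2n/\alpha\le CL\Delta/\alpha$.
- **Sampled instance.** Every worker has objective $\Phi$. Let $j$ be the largest index with $z_j>1/2$. The oracle returns $\nabla\Phi+(1-\xi/p_0)\nabla h_{j+1}$, where $h_{n+1}=0$ and $\xi$ is Bernoulli with mean $p_0=\min(1,C\epsilon^2/\sigma^2)$. After rescaling, its variance is at most $\sigma^2$.

**Proof of part (ii).** Let $Q_m(v)=kv$ with probability $1/k$, and $0$ otherwise, independently. Call the slot open in the first case. Choose $u_1,\dots,u_n$ as a uniform orthonormal frame. We may assume that every worker makes exactly $K$ calls in each of $N$ rounds.

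Give each worker a *level*, initially zero. An open slot raises each neighbour's level to at least the sender's. In the split instance, a call at level $l$ raises the level by one if the worker owns $h_{l+1}$. In the sampled instance, it does so if $\xi=1$ and $l<n$. Levels are independent of the frame.

Fix all randomness except the frame. Consider the ideal execution that answers each call at level $l$ as though $z_i\le1/2$ for all $i>l$. By (6) and induction, a worker at level $l$ has a state depending only on $u_1,\dots,u_l$.

For its next query and any $i>l$, (4) gives
$$\Pr(z_i>1/2)\le\exp\big(-(d-n)/(32r^2)\big).$$
The same bound holds for the output, using the largest level. By the condition on $d$, none of these events occurs with probability at least $0.9$. In that case the real and ideal executions coincide, and Lemma 5 shows that success requires level $n$.

It remains to show that level $n$ is missed with probability at least $1/2$. The success probability is then at most $0.6$.

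In the sampled instance, level $n$ requires $n$ calls with $\xi=1$. Markov's inequality gives the claim for $N\le n/(2MKp_0)$.

In the split instance, each odd level is created in $A$ and must reach $B$ before the next level appears. Flooding from $A$ to $B$ takes at least $\tau(A,B)/2$ rounds with probability at least $1/2$. Indeed, restarting after each median-length interval shows that its mean is at most twice its median. This bound holds for each odd level conditionally on the past. Comparison with a binomial variable gives the claim for $N\le\lfloor n/2\rfloor\tau(A,B)/4$.

The larger of the two bounds is at least half their sum. $\square$

### A.5 Proof of Theorem 3

**Lemma 6.** $G_\omega$ has at most $\omega^4$ workers, and its diameter and $\tau$ are $\Theta(k)$.

*Proof.* A stage has at most $(2k^2/q^{10})(2kq^6)=4k^3/q^4$ workers, which gives the size bound. The extreme hubs are $12k$ hops apart.

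Call a worker *fast* if $X_m=1$. An entry $(x,x')$ and an exit $(\ell,g)$ with $x\notin\ell$ are joined through exactly one affine map. A cell has $q^8(q^2-1)\ge q^{10}/2$ such pairs.

For each pair, consider the event that these are the only fast entry and exit of the cell, and that a middle joining them is fast. These events are disjoint. Each has probability at least
$$k^{-2}(1-1/k)^{3q^6}(1-e^{-1})\ge\frac1{4k^2}.$$
A stage therefore has a fast entry–middle–exit path with probability at least $1-e^{-1/8}$.

The set $\{m:X_m\le t\}$ is distributed as the union of $t$ independent fast sets. Hence the quickest crossing of a stage has expected delay $O(1)$. The quickest worker of a hub has expected delay at most $2$. Any two workers are joined by $O(k)$ such pieces and $O(1)$ further hops of mean $k$. Thus $\tau=O(k)$. $\square$

Put $\nu=6/k$ and $\theta=\lfloor ck^{1/19}\rfloor$. The next lemma shows that linear processing passes little signal through a stage in $\theta$ rounds. It allows the entries to know everything and the exits to broadcast to the whole stage.

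**Lemma 7.** Consider one stage during at most $\theta$ rounds. In a Euclidean space, let the *noises* $\zeta_{m,t}$ be orthonormal. Let the *messages* be $y_{m,t}=\zeta_{m,t}+s_{m,t}$, where $\|s_{m,t}\|^2\le\nu$ and $s_{m,t}$ is orthogonal to all noises of rounds $t$ and later. Suppose that:

- for a middle, $s_{m,t}$ is a combination of earlier messages of itself, its entries and all exits;
- for an exit, $s_{m,t}$ is a combination of earlier messages of its middles and all exits.

Let $\mathcal B$ be the span of the exit messages. If $u$ is orthogonal to all noises, then $\|P_{\mathcal B}u\|\le\|u\|/16$.

*Proof.* We write $a$, $m$ and $e$ for entries, middles and exits.

*Step 1: Remove feedback from the exits.* Let $\mathcal W$ be the orthogonal complement of the exit noises. The components of the exit messages along those noises form a unitriangular matrix. So the whole space is the direct sum of $\mathcal W$ and $\mathcal B$.

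Write $\tilde v$ for the projection of $v$ onto $\mathcal W$ along $\mathcal B$. Since $\tilde y_{e,t}=0$, we have $\tilde\zeta_{e,t}=-\tilde s_{e,t}$. Thus $\mathcal B$ is spanned by the vectors $\zeta_{e,t}+\tilde s_{e,t}$.

Let $S_t$ be the matrix with columns $\tilde s_{e,t'}$, over all exits and $t'\le t$. A combination of the vectors $\zeta_{e,t}+\tilde s_{e,t}$ has norm at least that of its coefficients. Hence $\|P_{\mathcal B}u\|\le\|S_t\|\|u\|$ for the final $t$. It suffices to prove $\|S_t\|\le1/16$ by induction.

Assume this for $t-1$. Any vector $s$ from a round up to $t$ consists of a part $w\in\mathcal W$ and a combination of earlier exit noises, with coefficient vector $\lambda$. Then $\tilde s=w-S_{t-1}\lambda$, so
$$\|\tilde s\|^2\le2\|s\|^2\le2\nu.$$

From now on consider only rounds up to $t$. Fix a unit vector $v$. We must bound $\sum_{e,t'}\langle\tilde s_{e,t'},v\rangle^2$.

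*Step 2: Separate the cells.* Fix a cell, and let $\mathcal N\subseteq\mathcal W$ be the span of its entry and middle noises. Define $E$ on $\mathcal N$ by $E\zeta_{a,t'}=\tilde s_{a,t'}$ and $E\zeta_{m,t'}=0$. Then $\|E\|^2\le2\nu\theta q^4\le1/4$.

By induction on rounds, the cell's vectors $\tilde y_a,\tilde s_m,\tilde y_m,\tilde s_e$ lie in the range of $I+E$. Denote their unique preimages by hats. Then
$$\hat y_{a,t'}=\zeta_{a,t'},\qquad\hat y_{m,t'}=\zeta_{m,t'}+\hat s_{m,t'},\qquad\|\hat s\|^2\le8\nu.$$
Each $\hat s_{m,t'}$ involves only the noises of $m$ and its entries. Each $\hat s_{e,t'}$ is a combination of the vectors $\hat y$ of the middles adjacent to $e$. Moreover,

$$\langle\tilde s_{e,t'},v\rangle=\langle\hat s_{e,t'},P_{\mathcal N}v\rangle+\langle\hat s_{e,t'},\mu\rangle,\qquad\mu=E^\top v.\tag{7}$$

Here $\mu=\sum_a\mu_a$, where $\mu_a$ lies in the span of the noises of entry $a$ and $\|\mu_a\|^2\le2\nu\theta$.

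The spaces $\mathcal N$ of different cells are orthogonal. So the squares of the first terms in (7), summed over the whole stage, total at most $16\nu\theta q^6$.

*Step 3: Use the shared entries.* Write $\hat s_{e,t'}=\sum_{m\sim e}\sum_j\lambda_{m,j}\hat y_{m,j}$. Its component along the middle noises has norm at least $(1-\sqrt{8\nu\theta})\|\lambda\|\ge\|\lambda\|/2$. For any vector $w_e$ in the span of the entry noises, it follows that

$$\langle\hat s_{e,t'},\mu\rangle^2\le16\nu\Big(\|w_e\|^2+4\sum_{m\sim e}\sum_j\langle\hat s_{m,j},\mu-w_e\rangle^2\Big).\tag{8}$$

For $e=(\ell,g)$, choose
$$w_e=q\sum_{x\in\ell}\mu_{(x,g(x))}.$$
Then $\|w_e\|^2\le2\nu\theta q^3$, and $\sum_e\|w_e\|^2\le4\nu\theta q^9$.

Fix a middle $m$ with map $f$, and a round $j$. Put $\gamma_x=\langle\hat s_{m,j},\mu_{(x,f(x))}\rangle$. Orthogonality of the $\mu_a$ gives $\sum_x\gamma_x^2\le16\nu^2\theta$. The worker $m$ has exactly one adjacent exit for each line $\ell$, and for that exit
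$$\langle\hat s_{m,j},\mu-w_e\rangle=\sum_x\gamma_x(1-q\mathbf 1_{x\in\ell}).$$

A uniform line contains a given point with probability $1/q$, and two given points with probability $1/(q^2+q)$. The variables $q\mathbf 1_{x\in\ell}$ thus have mean one and covariance matrix
$$\Big(q-1+\frac1{q+1}\Big)I-\frac1{q+1}\mathbf 1\mathbf 1^\top\preceq qI.$$
Hence $\sum_{e\sim m}\langle\hat s_{m,j},\mu-w_e\rangle^2\le32\nu^2\theta q^3$.

There are $kq^6$ middles, at most $\theta$ rounds, and $k\nu=6$. Summing (8) over the exits and rounds of one cell therefore gives at most $C\nu^2\theta^3q^9$.

*Step 4: Sum over the cells.* There are at most $2k^2/q^{10}$ cells, so
$$\|S_t\|^2\le C\Big(\frac{\theta q^6}k+\frac{\theta^3}q\Big)\le\frac1{256}.$$
The last step uses $q=\Theta(k^{3/19})$ and a small enough constant in $\theta$. $\square$

**Main Proof of Theorem 3.** Lemma 6 gives the graph properties.Use the split instance with fixed orthonormal $u_1,\dots,u_n$. Let $A$ be the first $k$ stages and $B$ the last $k$. Each contains at least $M/4$ workers. Replacing $L$ by $L/4$ makes every $F_m$ $L$-smooth, and $n=\Theta(L\Delta/\epsilon^2)$. Suppose the method runs for $N\le\lfloor n/2\rfloor k\theta/2$ rounds.

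*Step 1: Pass to a deterministic problem.* For an input $v\ne0$, put $\Gamma=\|Pv\|^2/\|v\|^2$. By rotational symmetry, $Q(v)$ is a positive multiple of

$$y=\zeta+s,\qquad s=\sqrt{\frac\Gamma{1-\Gamma}}\,\frac v{\|v\|},$$

where $\zeta$ is a uniform unit vector in $v^\perp$. If $v=0$, take $s=0$ and a fresh uniform $\zeta$, which only enlarges the subspaces.

By [7, Lemma 2.2], $\Pr(\Gamma>2/k)\le e^{-d/(7k)}$. By (4), each new $\zeta$ has inner product at most $d^{-1/4}$ in absolute value with any given earlier unit vector, except with probability $2e^{-c\sqrt d}$.

The condition on $d$ therefore gives an event of probability at least $0.9$ on which both of the following hold:

- all $\|s\|^2\le3/k$;
- the Gram matrix of all the $u_i$ and $\zeta_{m,t}$ is within $1/(16r)$ of the identity in operator norm.

Fix any execution in this event. By (6), all its vectors are combinations of the $u_i$ and $\zeta_{m,t}$. From now on use the inner product that makes these vectors orthonormal.

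In this inner product $\|s_{m,t}\|^2\le\nu$, and $s_{m,t}$ is orthogonal to the noises of rounds $t$ and later. The Gram bound also gives

$$|\langle u_i,x\rangle|\le\frac{\|x\|}{16r}\quad\Longrightarrow\quad|z_i(x)|\le\frac12.\tag{9}$$

The rest of the argument is deterministic, so it does not matter how the coefficients were chosen.

*Step 2: Follow one direction.* Say that $h_i$ is *activated* when one of its owners first queries a point with $z_{i-1}>1/2$. Let $t_i$ be that round.

Until $h_{i+1}$ is activated, (6) shows that $u_i$ can enter the computation only at owners of $h_i$, and only after $h_i$ is activated. By (9), activations therefore occur in order. We claim that for odd $i<n$, if $h_{i+1}$ is activated, then

$$t_{i+1}>t_i+k\theta/2.\tag{10}$$

For $k\le j\le2k$ and $t<t_{i+1}$, let $\mathcal R_j(t)$ be spanned by:

- all $u_{i'}$ with $i'\ne i$;
- all noises, in all rounds, of workers to the right of stage $j$;
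- the messages of the exits of stage $j$ up to round $t$.

These exits separate the graph. Thus $\mathcal R_j(t)$ contains the subspace of every worker to the right of stage $j$ at the end of round $t$. It also contains their queries in the next round, up to and including any that activates $h_{i+1}$. In particular, $\mathcal R_j(t)\subseteq\mathcal R_{j-1}(t)$ for $j>k$.

Put $\rho_j(t)=\|P_{\mathcal R_j(t)}u_i\|$. It is at most one, and it vanishes for $t<t_i$.

*Step 3: Contract across a stage.* We show that for $k<j\le2k$,

$$\rho_j(t)\le\rho_{j-1}(t-\theta)+\tfrac1{16}\rho_{j-1}(t).\tag{11}$$

Call the noises of stage $j$ in rounds $(t-\theta,t]$ the *window noises*. Let $\mathcal C$ be spanned by the generators of $\mathcal R_{j-1}(t-\theta)$ other than the window noises.

This space is orthogonal to the window noises. It contains everything known to the right of stage $j-1$ at the end of round $t-\theta$. It also contains every generator of $\mathcal R_j(t)$ except possibly the exit messages in the window.

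Project onto $\mathcal C^\perp$. The window noises are unchanged, norms do not increase, and earlier knowledge vanishes. Messages from hub $V_j$ become combinations of earlier exit messages. The oracles in stage $j$ return only multiples of their queries. Hence the projected messages of stage $j$ satisfy Lemma 7, and the projection of $\mathcal R_j(t)$ is the space $\mathcal B$ of that lemma.

Now write
$$P_{\mathcal R_{j-1}(t)}u_i=P_{\mathcal C}u_i+u.$$
The vector $u$ is orthogonal to $\mathcal C$, and $\|u\|\le\rho_{j-1}(t)$. It is also orthogonal to the window noises, since these lie in $\mathcal R_{j-1}(t)$ and are orthogonal to both $u_i$ and $\mathcal C$.

For a unit vector $w\in\mathcal R_j(t)$, Lemma 7 gives
$$|\langle w,u_i\rangle|\le\|P_{\mathcal C}u_i\|+|\langle P_{\mathcal C^\perp}w,u\rangle|\le\rho_{j-1}(t-\theta)+\tfrac1{16}\rho_{j-1}(t).$$
This proves (11).

*Step 4: Iterate.* Suppose $t_{i+1}-t_i\le k\theta/2$. Expand (11) through the $k$ central stages, starting at time $t_{i+1}-1$. Every term with at least $k/2$ time shifts vanishes. Therefore

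$$\rho_{2k}(t_{i+1}-1)\le2^k16^{-k/2}=2^{-k}\le\frac1{16r},$$

because $r=O(\sqrt n)$ and $n\le2^\omega$. By (9), the query that activates $h_{i+1}$ has $z_i\le1/2$, a contradiction. This proves (10).

Summing (10) over odd $i$ shows that $h_n$ is not activated within $N$ rounds. So no worker's subspace has a component along $u_n$, and the output has $z_n\le1/2$ by (9). Lemma 5 gives $\|\nabla F(\hat x)\|\ge2\epsilon$. Finally, $\lfloor n/2\rfloor k\theta/2=\Omega(\omega^{20/19}L\Delta/\epsilon^2)$. $\square$
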